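# Sequential Information Design: Learning to Persuade by Elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a *sender* who repeatedly recommends actions to a farsighted *receiver* in a sequential decision problem with an unknown prior. The main theorem of Bernasconi et al. (2022) concerns *bandit feedback*. For every $\alpha\in[1/2,1]$, it provides a polynomial-time algorithm with sender's regret $\tilde O(T^\alpha)$ and receiver's regret $\tilde O(T^{\max\{\alpha,1-\alpha/2\}})$. We give a short proof of this theorem, including its stated dependence on the size of the instance. The sender maintains a polytope of signaling schemes, plays one scheme that reveals the utilities of all the others, and discards those that are clearly bad. The only concentration bound needed is a binomial tail inequality. A small variation improves the receiver's regret to $\tilde O(T^{1-\alpha/2})$, as Bernasconi et al. conjectured.

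## 1 Introduction

In Bayesian persuasion (Kamenica and Gentzkow, 2011), a *sender* steers the decisions of a *receiver* by choosing what to reveal. Bernasconi et al. (2022) introduced a version in which the receiver faces a *sequential decision making* (SDM) problem and the sender must learn the probabilities of its random events. With bandit feedback, the sender sees only the path that is played. The receiver's incentives also depend on other paths, so the two agents' regrets must be traded against each other.

Their main result (Theorem 5 in their paper) quantifies this trade-off. Let $\mathcal Z$ be the set of terminal nodes and $\Sigma_c$ the set of chance sequences. For any horizon $T$, exploration budget $N\in\{1,\dots,T\}$ and $\delta\in(0,1)$, a polynomial-time algorithm guarantees, with probability at least $1-\delta$, that the sender's regret $R_T$ and the receiver's regret $V_T$ satisfy

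$$
R_T=O\Big(N+\sqrt{|\Sigma_c|\,T\log(T|\Sigma_c|/\delta)}\Big),\qquad
V_T=O\Big(N+T|\mathcal Z|\sqrt{|\Sigma_c|\log(T|\Sigma_c|/\delta)/N}\Big).\tag{1}
$$

**Original contributions.** We prove (1) with a different algorithm, with absolute constants, and without the factor $|\mathcal Z|$ (Theorem 1). The original proof goes through ten auxiliary results. Ours uses four short lemmas, thanks to two changes.

First, the original proof decomposes deviations into single-point deviations, builds a polytope approximating the nearly persuasive schemes, and tracks that polytope as the prior varies. We observe instead that *a deviating receiver behaves like an obedient receiver under another scheme*. Estimating the utility of every scheme therefore estimates every incentive to deviate.

Second, the original proof combines uniform exploration with an optimistic phase. This requires sampling deterministic schemes consistent with the feedback, summing confidence widths over adaptive counters, a martingale bound, and the reduction of a bilinear program. We use *one estimation step for both agents*. It works with independent samples, and its error bound is one application of the Cauchy–Schwarz inequality.

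The only outside results we use are Bernstein's inequality for a binomial variable and the polynomial-time solvability of linear programs. Section 5.3, which is not needed for (1), removes the term $N$ from the receiver's regret. To our knowledge, this conjecture of Bernasconi et al. was open.

**Related works.** Gan et al. (2023) use reward-free exploration to obtain $\tilde O(T^{2/3})$ regret for both agents in a related farsighted model, which corresponds to the single value $\alpha=2/3$. Bacchiocchi et al. (2024) obtain the whole trade-off for *myopic* receivers, using optimism and exploration with nearly persuasive policies.

Our tools have well-known origins. Lemmas 1 and 5 use the simulation idea behind the revelation principle (Myerson, 1986). Lemma 2 writes a best response as linear constraints, as in von Stengel and Forges (2008) and Zhang and Sandholm (2022). The first of its two recursions also appears in Bernasconi et al. (2022). Elimination guided by an optimal design is a standard bandit method (Dudík et al., 2011; Lattimore and Szepesvári, 2020, Chapters 21–22). Lemma 3 is an approximate, diagonal case of the theorem of Kiefer and Wolfowitz (1960). Zhang et al. (2022) combine this design with Cauchy–Schwarz for policy elimination in Markov decision processes, and Li et al. (2024) compute it by Frank–Wolfe steps. Those two works must first estimate the occupancy measures on which the design depends. In a tree the prior cancels from the relevant ratios, so that stage disappears.

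## 2 Preliminaries

We use the model of Bernasconi et al. (2022).

### 2.1 Sequential decision making problems

An SDM problem is a finite tree with decision nodes, chance nodes and terminal nodes $\mathcal Z$. The arcs leaving a node $h$ form the set $A(h)$. At a chance node an arc is drawn from a fixed distribution, and these distributions together form the *prior*. At a decision node the receiver picks an arc. The utilities are $u:\mathcal Z\to[0,1]$ for the receiver and $f:\mathcal Z\to[0,1]$ for the sender.

Decision nodes are partitioned into *infosets*. The receiver observes only the current infoset $I$, whose nodes share an action set $A(I)$. Let $\sigma_r(h)$ be the sequence of infoset–action pairs on the path to $h$. We assume *perfect recall*: all nodes of $I$ have the same sequence $\sigma_r(I)$. A nonempty sequence is thus identified by its last pair $(I,a)$. We write $\sigma\preceq\tau$ if $\sigma$ is a prefix of $\tau$, possibly equal to it.

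### 2.2 Signaling schemes in sequence form

The sender observes the current node. A *signaling scheme* specifies, at each decision node $h$, a distribution over recommendations in $A(h)$. Its *sequence form* $\phi$ has entries $\phi[(h,a)]$, each equal to the product of the recommendation probabilities along the path ending with arc $(h,a)$. For any node $h$, let $\phi[h]$ be the entry of the last decision arc above $h$, or $1$ if there is none. The schemes form the polytope

$$
\Phi=\Big\{\phi\ge0:\ \sum_{a\in A(h)}\phi[(h,a)]=\phi[h]\ \text{ for every decision node }h\Big\}.
$$

Similarly, let $\sigma_c(h)$ be the sequence of chance arcs above $h$. Let $\Sigma_c$ be the set of these sequences, including the empty one, and put $d:=|\Sigma_c|$. The prior is represented by $\mu^\star\in[0,1]^{\Sigma_c}$, where $\mu^\star[\sigma]$ is the product of the probabilities of the arcs in $\sigma$. We abbreviate $\mu[\sigma_c(z)]$ to $\mu[z]$.

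An obedient receiver reaches $z$ with probability $\phi[z]\mu^\star[z]$. Accordingly, for any $\mu\in\mathbb R^{\Sigma_c}$, not necessarily a prior, we define

$$
U(\phi,\mu):=\sum_{z\in\mathcal Z}\phi[z]\mu[z]u(z),\qquad F(\phi,\mu):=\sum_{z\in\mathcal Z}\phi[z]\mu[z]f(z).
$$

## 3 Learning to persuade

Recommendations stop once the receiver deviates. A *deviation policy* (DP) $D=(\omega,\rho)$ consists of a set $\omega$ of pairwise incomparable sequences, called *deviation points*, and a *continuation strategy* $\rho_\sigma$ for each $\sigma=(I,a)\in\omega$. The receiver obeys until $a$ is recommended at $I$ for some such $\sigma$, and plays $\rho_\sigma$ from $I$ onward. We take $\rho_\sigma$ to choose one action per infoset, since randomizing only averages the utilities of such choices.

Let $G(\phi,\mu^\star)\in[0,1]$ be the largest expected gain of a DP over obedience. A scheme is *persuasive* if this gain is zero. Let $\phi^\star$ maximize $F(\cdot,\mu^\star)$ among persuasive schemes.

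The sender knows the tree and the utilities, but not $\mu^\star$. In each round $t=1,\dots,T$, the sender commits to some $\phi_t\in\Phi$, the random events are drawn afresh, and the receiver obeys. The sender then observes the terminal node $z_t$. The regrets are

$$
R_T:=\sum_{t=1}^T\big(F(\phi^\star,\mu^\star)-F(\phi_t,\mu^\star)\big),\qquad V_T:=\sum_{t=1}^TG(\phi_t,\mu^\star).
$$

## 4 On the structure of deviations

The sender sees everything the receiver sees, and so could directly recommend whatever a deviating receiver would do. The next lemma records this. All proofs are in the appendices.

**Lemma 1 (Deviations are schemes).** *For every $\phi\in\Phi$ and every DP $D$ there is a scheme $\phi^D\in\Phi$, independent of the prior, such that a receiver using $D$ against $\phi$ reaches each $z$ with probability $\phi^D[z]\mu^\star[z]$.*

We can therefore extend the definition of $G$ to every $\mu\in\mathbb R^{\Sigma_c}$:

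$$
G(\phi,\mu):=\max_D\,U(\phi^D,\mu)-U(\phi,\mu),\qquad
\Phi_\epsilon(\mu):=\{\phi\in\Phi:\ G(\phi,\mu)\le\epsilon\}.\tag{2}
$$

The maximum is computed by backward induction, which describes $\Phi_\epsilon(\mu)$ exactly.

**Lemma 2 (Linear description).** *For every $\mu\in\mathbb R^{\Sigma_c}$ and $\epsilon\ge0$, the set $\Phi_\epsilon(\mu)$ is a nonempty polytope. It is described by an explicit system with polynomially many linear constraints and auxiliary variables.*

## 5 Learning with bandit feedback

Throughout, $L:=\lceil\ln(2dT/\delta)\rceil$.

### 5.1 Estimating many schemes by playing one

For $\phi\in\Phi$ and $\sigma\in\Sigma_c$, let

$$
x_\phi[\sigma]:=\sum_{z:\ \sigma_c(z)=\sigma}\phi[z].
$$

This is a known linear function of $\phi$. A round played with $\phi$ ends with chance sequence $\sigma$ with probability $x_\phi[\sigma]\mu^\star[\sigma]$. Hence

$$
\sum_\sigma x_\phi[\sigma]\mu^\star[\sigma]=1.\tag{3}
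$$

**Definition 1 (Covering scheme).** Let $K\subseteq\Phi$ be a nonempty polytope, and let $S$ be the set of $\sigma$ with $x_\phi[\sigma]>0$ for some $\phi\in K$. A scheme $\psi\in K$ *covers* $K$ if $x_\psi$ is positive on $S$ and

$$
\sum_{\sigma\in S}\frac{x_\phi[\sigma]}{x_\psi[\sigma]}\le2d\qquad\text{for all }\phi\in K.\tag{4}
$$

**Lemma 3 (Covering).** *A scheme covering $K$ exists and can be found with $O(d\log(2d))$ linear optimizations over $K$.*

Suppose the sender plays a covering scheme $\psi$ for $n$ rounds. Let $\hat p[\sigma]$ be the fraction of these rounds in which $\sigma_c(z_t)=\sigma$, and set

$$
\hat\mu[\sigma]:=\hat p[\sigma]/x_\psi[\sigma]\ \text{ for }\sigma\in S,\qquad\hat\mu[\sigma]:=0\ \text{ otherwise.}\tag{5}
$$

**Lemma 4 (Uniform estimation).** *Let $0<\epsilon\le1$ and $n=16dL/\epsilon^2$. With probability at least $1-\delta/T$, all $\phi\in K$ satisfy*

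$$
|U(\phi,\hat\mu)-U(\phi,\mu^\star)|\le\epsilon\quad\text{and}\quad|F(\phi,\hat\mu)-F(\phi,\mu^\star)|\le\epsilon .
$$

### 5.2 Minimizing both regrets

Let $\epsilon_j:=2^{-j}$ and $n_j:=16dL\cdot4^j$. Let $k\ge0$ be the least integer with $n_k\ge N$.

> **Algorithm 1.** Set $K\leftarrow\Phi$. Run epochs $j=k,k+1,\dots$, stopping as soon as $T$ rounds have been played.
>
> 1. *Estimation.* Play a scheme covering $K$ for $n_j$ rounds, and compute $\hat\mu$ from these rounds by (5).
> 2. *Receiver's cut.* If $j=k$, set $K\leftarrow\Phi_{2\epsilon_j}(\hat\mu)$.
> 3. *Sender's cut.* Set $K\leftarrow\{\phi\in K:\ F(\phi,\hat\mu)\ge\max_{\phi'\in K}F(\phi',\hat\mu)-2\epsilon_j\}$.

The first epoch estimates all of $\Phi$ and hence, by Lemma 1, all deviations. Later epochs play only surviving schemes, which are nearly persuasive and nearly optimal.

**Theorem 1.** *For every $\delta\in(0,1)$ and $N\in\{1,\dots,T\}$, Algorithm 1 runs in polynomial time and, with probability at least $1-\delta$, guarantees*

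$$
R_T\le4N+84\sqrt{dLT},\qquad V_T\le4N+20\,T\sqrt{dL/N}.
$$

These bounds imply (1). The choice $N=\lfloor T^\alpha\rfloor$ gives $R_T=\tilde O(T^\alpha)$ and $V_T=\tilde O(T^{\max\{\alpha,1-\alpha/2\}})$ for $\alpha\in[1/2,1]$.

*Remark.* Some change to the original algorithm is necessary for (1) to hold with absolute constants. That algorithm maximizes $F$ after adding a Hoeffding radius to the estimate of each nonempty chance sequence. Take $u\equiv0$ and a root with two actions. The first ends the problem with $f=1$, and the second leads to $m$ equally likely leaves with $f=1/2$. For $N=1$, $\delta=1/2$, $T=m^2$ and large $m$, every radius exceeds $1/m$, so the second action always looks better. The regret is then of order $m^2$, whereas (1) asks for $O(m^{3/2}\sqrt{\log m})$.

### 5.3 Reaching the lower bound frontier

Theorem 6 of Bernasconi et al. (2022), which we do not use, states that $R_T=o(T^\alpha)$ and $V_T=o(T^{1-\alpha/2})$ cannot both be guaranteed. The bounds (1) match it only for $\alpha\le2/3$, because exploration costs the receiver order $N$. The authors conjectured that this cost can be lowered to $\sqrt N$.

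The conjecture holds because the deviations that matter are themselves persuasive schemes. Clearly unpersuasive schemes can thus be discarded during exploration.

**Lemma 5.** *If $D$ is an optimal DP against $\phi$ under $\mu^\star$, then $\phi^D$ is persuasive.*

Deviations that leave $K$ are no longer estimated accurately, so we make sure that they are never overestimated. With the notation of (5) and $[y]^+:=\max\{y,0\}$, let

$$
\check p[\sigma]:=\Big(\big[\sqrt{\hat p[\sigma]}-\sqrt{L/n}\,\big]^+\Big)^2,
$$

and define $\check\mu$ by (5) with $\check p$ in place of $\hat p$.

> **Algorithm 2.** Run Algorithm 1 starting from $j=0$. In each epoch $j\le k$, use the receiver's cut $K\leftarrow K\cap\Phi_{2\epsilon_j}(\check\mu)$, skipping it if it would empty $K$. Make the sender's cut only in epochs $j\ge k$.

**Theorem 2.** *For every $\delta\in(0,1)$ and $N\in\{1,\dots,T\}$, Algorithm 2 runs in polynomial time and, with probability at least $1-\delta$, guarantees*

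$$
R_T\le6N+86\sqrt{dLT},\qquad V_T\le96\,T\sqrt{dL/N}.
$$

Thus $R_T=\tilde O(T^\alpha)$ and $V_T=\tilde O(T^{1-\alpha/2})$ are attainable for every $\alpha\in[1/2,1]$.

## A Proofs omitted from Section 4

**Proof of Lemma 1.** Draw the recommendations in advance, independently at every decision node. This gives a random deterministic scheme $\pi$, independent of the chance moves, with $\mathbb E[\pi]=\phi$. Given $\pi$, the action that $D$ takes on reaching a node $h$ depends only on $h$, because $h$ determines the infosets and recommendations met so far. These actions form a deterministic scheme $\pi^D$. Take $\phi^D:=\mathbb E[\pi^D]$, which lies in $\Phi$ by convexity. ∎

**Proof of Lemma 2.** By Lemma 1, a maximizer of $U(\cdot,\mu)$ over $\Phi$ belongs to $\Phi_\epsilon(\mu)$, so the set is nonempty.

For a receiver's sequence $\tau$, and for $\sigma=(I,a)$ such that $\tau$ passes through $I$, let

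$$
c(\tau):=\sum_{z:\,\sigma_r(z)=\tau}\phi[z]\mu[z]u(z),\qquad
c_\sigma(\tau):=\sum_{z:\,\sigma_r(z)=\tau}\phi[(h_I(z),a)]\,\mu[z]u(z),
$$

where $h_I(z)$ is the node of $I$ above $z$. Both are linear in $\phi$. A play meets either no deviation point or exactly one, so

$$
U(\phi^D,\mu)=\sum_{\tau\text{ with no prefix in }\omega}c(\tau)\ +\ \sum_{\sigma\in\omega}\ \sum_{\tau\text{ played by }\rho_\sigma}c_\sigma(\tau).\tag{6}
$$

Here $\rho_{(I,a)}$ *plays* $\tau$ if $\tau$ passes through $I$ and agrees with $\rho_{(I,a)}$ from $I$ onward.

Let $C(\tau):=\{J:\sigma_r(J)=\tau\}$. By backward induction, the maximum of (6) over $D$ is $w(\varnothing)$, where

$$
\begin{aligned}
v_\sigma(J)&=\max_{b\in A(J)}\Big\{c_\sigma(J,b)+\sum_{J'\in C(J,b)}v_\sigma(J')\Big\},\\
w(\sigma)&=\max\Big\{v_\sigma(I),\ \ c(\sigma)+\sum_{J\in C(\sigma)}\sum_{b\in A(J)}w(J,b)\Big\}.
\end{aligned}
$$

In both lines $\sigma=(I,a)$. The first line, for $J$ equal to or following $I$, finds the best continuation after deviating at $\sigma$. The second chooses between deviating at $\sigma$ and obeying. It also defines $w(\varnothing)$, for which only the second option is present.

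Now treat $v$ and $w$ as variables. Replace each equation $y=\max_i e_i$ by the linear inequalities $y\ge e_i$, and add $w(\varnothing)\le U(\phi,\mu)+\epsilon$. If $G(\phi,\mu)\le\epsilon$, the true values solve this system. Conversely, by induction from the leaves, every solution dominates the true values, so $G(\phi,\mu)\le\epsilon$. ∎

## B Proofs omitted from Sections 5.1 and 5.2

**Proof of Lemma 3.** Let $P(\psi):=\prod_{\sigma\in S}x_\psi[\sigma]$. For each $\sigma\in\Sigma_c$, find a maximizer of $x_\phi[\sigma]$ over $K$, and let $\psi$ be the average of these $d$ schemes. Each coordinate of $x_\psi$ is at least $1/d$ times its maximum, so $P(\psi)\ge d^{-d}\max_KP$ and $P(\psi)>0$.

One linear optimization either confirms (4) or finds $\phi\in K$ whose ratios $r_\sigma:=x_\phi[\sigma]/x_\psi[\sigma]$ sum to more than $2d$. In the latter case, replace $\psi$ by $(d\psi+\phi)/(d+1)\in K$. This multiplies $P(\psi)$ by

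$$
\Big(\frac d{d+1}\Big)^{|S|}\prod_{\sigma\in S}\Big(1+\frac{r_\sigma}d\Big)\ \ge\ \frac1e\Big(1+\frac1d\sum_{\sigma\in S}r_\sigma\Big)\ >\ \frac3e .
$$

Hence (4) holds after at most $d\ln d/\ln(3/e)$ replacements. ∎

**Proof of Lemma 4.** Put $\ell:=L/n$ and $p[\sigma]:=x_\psi[\sigma]\mu^\star[\sigma]$. Then $\hat p[\sigma]$ is the average of $n$ independent Bernoulli variables with mean $p[\sigma]$. Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) gives, for any such average,

$$
|\hat p[\sigma]-p[\sigma]|\le b_\sigma:=\sqrt{2\ell\,p[\sigma]}+\ell\tag{7}
$$

with probability at least $1-2e^{-L}$. So (7) holds for all $\sigma$ with probability at least $1-\delta/T$.

Take any $\phi\in K$ and let $r_\sigma:=x_\phi[\sigma]/x_\psi[\sigma]$ for $\sigma\in S$. We have $\sum r_\sigma\le2d$ by (4) and $\sum r_\sigma p[\sigma]=1$ by (3). Cauchy–Schwarz gives $\sum r_\sigma\sqrt{p[\sigma]}\le\sqrt{2d}$. Since $d\ell=\epsilon^2/16$,

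$$
\sum_z\phi[z]\,\big|\hat\mu[z]-\mu^\star[z]\big|
=\sum_{\sigma\in S}r_\sigma\big|\hat p[\sigma]-p[\sigma]\big|
\le\sum_{\sigma\in S}r_\sigma b_\sigma
\le2\sqrt{d\ell}+2d\ell\le\frac58\,\epsilon .\tag{8}
$$

The left-hand side bounds both errors, because $u$ and $f$ take values in $[0,1]$. ∎

**Proof of Theorem 1.** The set $K$ is always a nonempty polytope, so the algorithm is well defined. Apply Lemma 4 to each epoch, conditionally on the earlier ones. There are at most $T$ epochs, so with probability at least $1-\delta$ inequality (7) and the conclusion of the lemma hold in every completed epoch. We assume this from now on.

By the choice of $k$, we have $\epsilon_k\le4\sqrt{dL/N}$ and $n_k\le\max\{4N,16dL\}$. The first epoch thus contributes to either regret at most

$$
\min\{n_k,T\}\le4N+4\sqrt{dLT}.\tag{9}
$$

If round $t$ lies in epoch $j=j(t)$, then $t\le n_0+\dots+n_j\le\frac43n_j$. Hence $\epsilon_j\le5\sqrt{dL/t}$, and

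$$
\sum_{t=1}^T\epsilon_{j(t)}\le10\sqrt{dLT}.\tag{10}
$$

*Receiver's regret.* In the first epoch $K=\Phi$, which contains both $\phi$ and $\phi^D$ for every $\phi$ and $D$. By (2),

$$
|G(\phi,\hat\mu)-G(\phi,\mu^\star)|\le2\epsilon_k\qquad\text{for all }\phi\in\Phi .
$$

So the receiver's cut keeps $\phi^\star$, and every scheme it keeps has $G(\phi,\mu^\star)\le4\epsilon_k$. Only such schemes are played afterwards. By (9) and $N\le T$,

$$
V_T\le4N+4\sqrt{dLT}+4\epsilon_kT\le4N+20\,T\sqrt{dL/N}.
$$

*Sender's regret.* Let $\phi^\dagger$ maximize $F(\cdot,\mu^\star)$ over the set left by the receiver's cut. Then $F(\phi^\dagger,\mu^\star)\ge F(\phi^\star,\mu^\star)$. In epoch $j$ all estimates on $K$ are accurate to within $\epsilon_j$, so no scheme in $K$ has an estimate exceeding that of $\phi^\dagger$ by more than $2\epsilon_j$. By induction, $\phi^\dagger$ survives every sender's cut. Any scheme $\phi$ surviving epoch $j$ then satisfies

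$$
F(\phi,\mu^\star)\ge F(\phi,\hat\mu)-\epsilon_j\ge F(\phi^\dagger,\hat\mu)-3\epsilon_j\ge F(\phi^\star,\mu^\star)-4\epsilon_j .
$$

A round of epoch $j>k$ therefore costs at most $4\epsilon_{j-1}=8\epsilon_j$. By (9) and (10), $R_T\le4N+84\sqrt{dLT}$.

*Complexity.* There are $O(\log T)$ epochs. After the first, $K$ is described by the system of Lemma 2 plus one inequality per epoch. By Lemma 3, each epoch solves polynomially many linear programs of polynomial size.

To control bit lengths as well, for rational utilities, cap the entries of $\hat\mu$ at $1$ and round them down to multiples of $1/n$. We have $x_\phi[\sigma]\le1$, by (3) applied to a prior that follows $\sigma$ with certainty. Rounding thus adds at most $d/n\le\epsilon/16$ to (8), and Lemma 4 still holds. All constraint coefficients now have polynomial length. By Cramer's rule, each sender's cut multiplies the common denominator of the right-hand sides by an integer of polynomial length, so these have polynomial length too. ∎

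## C Proofs omitted from Section 5.3

**Proof of Lemma 5.** Let $D'$ be any DP. Consider a receiver who applies $D$ to the recommendations, treats the resulting actions as new recommendations, and applies $D'$ to those. This receiver obeys until first meeting a deviation point of $D$ or of $D'$.

If that point belongs to $D$, the input of $D'$ from then on depends only on the infosets visited. If it belongs only to $D'$, then $D'$ ignores its input from then on. In both cases, by perfect recall, each further action is a function of the current infoset. The combined behavior is therefore a DP $D''$, and $(\pi^D)^{D'}=\pi^{D''}$ for every deterministic $\pi$.

Draw $\pi$ from $\phi$ as in Lemma 1. Since (6) is linear in the scheme and $D$ is optimal,

$$
U\big((\phi^D)^{D'},\mu^\star\big)=\mathbb E\,U\big((\pi^D)^{D'},\mu^\star\big)=U(\phi^{D''},\mu^\star)\le U(\phi^D,\mu^\star).
$$

Hence $\phi^D$ is persuasive. ∎

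**Proof of Theorem 2.** As before, assume that (7) holds in every completed epoch. Fix an epoch $j\le k$ and drop the index $\sigma$. By (7), $\sqrt{\hat p}\le\sqrt p+\sqrt\ell$. This gives $\check p\le p$, and also

$$
\hat p-\check p\le2\sqrt{\ell\hat p}\le2\sqrt{\ell p}+2\ell\le2b .
$$

Thus $0\le p-\check p\le3b$. Repeating (8) with $3b$ in place of $b$ gives an error of at most $\frac{15}8\epsilon_j$, and rounding down as above adds at most $\frac1{16}\epsilon_j$. Therefore

$$
U(\cdot,\check\mu)\le U(\cdot,\mu^\star)\ \text{ on }\Phi,\qquad U(\cdot,\mu^\star)\le U(\cdot,\check\mu)+2\epsilon_j\ \text{ on }K.\tag{11}
$$

Suppose that $K$ contains all persuasive schemes at the start of epoch $j$, as it does for $j=0$. For a persuasive $\phi$ and any $D$, (11) gives

$$
U(\phi^D,\check\mu)\le U(\phi^D,\mu^\star)\le U(\phi,\mu^\star)\le U(\phi,\check\mu)+2\epsilon_j .
$$

So all persuasive schemes survive this receiver's cut and, by induction, every receiver's cut.

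Next, let $\phi$ survive the receiver's cut of epoch $j$, and let $D$ be optimal against it under $\mu^\star$. By Lemma 5, $\phi^D$ is persuasive and hence lies in $K$. By (11),

$$
U(\phi^D,\mu^\star)\le U(\phi^D,\check\mu)+2\epsilon_j\le U(\phi,\check\mu)+4\epsilon_j\le U(\phi,\mu^\star)+4\epsilon_j .
$$

A round of epoch $j\le k$ thus costs the receiver at most $8\epsilon_j$, trivially so for $j=0$. Every later round costs at most $4\epsilon_k$. Inequality (10) still holds, so

$$
V_T\le80\sqrt{dLT}+16\,T\sqrt{dL/N}\le96\,T\sqrt{dL/N}.
$$

Epochs $0,\dots,k$ last at most $\frac43\min\{n_k,T\}\le6N+6\sqrt{dLT}$ rounds, and $\phi^\star$ survives the last receiver's cut. From that point the analysis of the sender's regret in Theorem 1 applies unchanged and adds at most $80\sqrt{dLT}$. Finally, $K$ is described by $O(\log T)$ systems from Lemma 2 and $O(\log T)$ further inequalities, so the running time remains polynomial. ∎
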